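# Adaptive Importance Sampling for Exact Simulation of Rare-Event Scenario Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based methods for extreme quantiles and chance-constrained programs need on the order of $1/p$ scenarios when the tolerated failure probability is $p$. Importance sampling removes this cost for any one decision, but the right sampler depends on the unknown solution. We overcome this dependence whenever each scenario imposes a convex constraint. Consider the sampled program with a Poisson($N$) number of crude scenarios, of which $k$ may be violated. Given black-box samplers whose likelihood ratios are suitably bounded on the failure events, we generate a decision with *exactly* the law of its optimal solution. For fixed dimension and $k$, the cost is polylogarithmic in $N$. Under the usual second-moment criterion, the same holds up to any prescribed total variation error. Hence logarithmically efficient estimation implies logarithmically efficient *global* optimization of the nonconvex chance-constrained program, with no assumption on tails, smoothness or starting point. For quantiles our cost is optimal up to a constant. For linear programs with independent discrete data, the scenario solution can be sampled exactly in expected time polynomial in the input length and $\log N$.

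## 1. Introduction

A chance-constrained program asks for the cheapest decision $\theta\in\mathbb R^d$ whose probability of failure is at most $p$. Finding a quantile is the case $d=1$, and minimizing a value-at-risk is another instance. When failures can only be simulated, the standard method is to draw $N$ scenarios and allow at most $k$ of them to fail. This gives the empirical quantile, the scenario approach ($k=0$), and the sample average approximation (SAA) of the chance constraint ($k>0$). These methods have finite-sample guarantees that hold for every distribution.

We are interested in very small $p$. A sample then contains no relevant failure until $N$ is of order $1/p$. For a single decision, importance sampling (IS) often reduces this cost to a constant or a power of $\log(1/p)$. But the sampler must be tuned to the decision, and the decision is what we are looking for.

He, Jiang, Lam and Fu (2024) identified this circularity. They set the goal of converting any black-box sampler that is efficient for estimation into an efficient method for the inverse problem. Their procedure retunes the sampler to the latest solution, and its asymptotic variance is the one available if the root were known. This is a limit in the number of samples with $p$ fixed. It leaves open how many samples are needed as $p\to0$, which is the sense in which the original sampler is efficient.

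Our main result provides this conversion for quantiles and chance constraints, in a stronger form than a variance bound. We generate the very solution that crude simulation with $N$ scenarios would have produced, while generating only polylogarithmically many of those scenarios. Every distributional result about the crude solution therefore applies to our output. In particular, a logarithmically efficient sampler for each decision yields a globally near-optimal decision with $p^{-o(1)}$ draws, although the feasible set may be nonconvex and disconnected.

The approach has two parts. First, we treat the crude sample as a virtual object. The sampler for $\theta$ is used to reveal the scenarios in which $\theta$ fails, consistently with all that has been revealed before. Second, we show that a few cheap inspections of this kind determine the solution. For $k=0$ the natural myopic scheme suffices: solve the program on the revealed scenarios, sample at its solution, and repeat. A counting argument bounds the number of iterations on every sample, with no condition number. A set-pair inequality extends the bound to $k>0$.

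The paper is organized as follows. Section 2 reviews related work. Section 3 gives the setting and the main theorem. Section 4 constructs the virtual sample. Section 5 treats quantiles, and Section 6 treats multidimensional programs. Section 7 gives examples, including the polynomial-time result. Section 8 concludes. All proofs are in the Appendix.

## 2. Related Work

The closest work in purpose is He et al. (2024), from which we take the black-box model and the myopic retuning of the sampler. Aolaritei et al. (2025) obtain the same kind of asymptotic optimality for constrained convex problems while also learning the sampler. Lam and Meesena (2026) give sample sizes that are subexponential in the rarity for stochastic gradient descent. They assume a smooth convex objective, efficient gradient estimators and a safe starting point. A chance constraint need offer none of these.

The guarantees of crude sampling are due to Calafiore and Campi (2005), Campi and Garatti (2008, 2011), and Luedtke and Ahmed (2008). Several papers attack its $1/p$ cost. Nemirovski and Shapiro (2006) sample from an inflated distribution and obtain a conservative approximation for bi-affine constraints. Barrera et al. (2016) seek one sampler that is good for all decisions. Blanchet, Zhang and Zwart (2020) condition on an event that contains all relevant failures in heavy-tailed models. Choi et al. (2026) lower the power of $1/p$ by scaling. Tong et al. (2022), Blanchet, Jorritsma and Zwart (2024), and Deo and Murthy (2025) use tail asymptotics. These methods rely on the structure of the distribution and solve a modified program. To our knowledge, none reproduces the crude solution or derives efficient global optimization from efficient estimation alone.

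For quantiles, Guyader et al. (2011) obtain exact Poisson laws from ideal conditional sampling at a cost of order $\varepsilon^{-2}\log(1/p)$ for relative error $\varepsilon$. In our bound these two factors are added.

Our tools have several precedents. Dombry et al. (2016) simulate max-stable processes by exploring one Poisson process with location-specific proposals and rejecting points in regions already explored. Algorithm 1 is this device with the regions chosen by an optimizer. Devroye (1982) generates the convex hull of certain large samples without generating the sample. Our iteration bound builds on Clarkson's (1995) observation that each batch of violated constraints meets a basis, and on dimension-counting arguments of Kalai (1992) and Matoušek et al. (1996). Matoušek (1995) optimizes with $k$ violated constraints by enumerating bases. We instead use an implicit hitting set scheme (Moreno-Centeno and Karp 2013), which needs no nondegeneracy. Cuts from random violated scenarios appear in Kanev et al. (2003), and Gluch and Urbanke (2021) obtain exponential savings from random counterexamples in learning theory.

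## 3. Problem Setting and Motivation

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $c$ be a continuous convex cost on $\Theta$. A scenario $X\sim P$ determines a closed convex set $K_X\subset\mathbb R^d$ of safe decisions. The failure event of $\theta$ and its probability are
$$A_\theta=\{x:\theta\notin K_x\},\qquad V(\theta)=P(A_\theta).$$
All sets and selections are assumed measurable. The problem is
$$c^*(p)=\min\{c(\theta):\theta\in\Theta,\ V(\theta)\le p\}.\tag{1}$$

**Example 1 (Quantile estimation).** With $c(u)=u$ and $K_x=[h(x),\infty)$, problem (1) asks for the $(1-p)$-quantile of $h(X)$.

**Example 2 (Value-at-risk minimization).** Let $h(x,z)$ be convex in $z$. With $\theta=(z,u)$, $c(\theta)=u$ and $K_x=\{(z,u):h(x,z)\le u\}$, problem (1) minimizes the $(1-p)$-quantile of $h(X,z)$ over $z$.

Fix $N\ge2$. The *crude sample* $\Pi$ consists of a Poisson($N$) number of independent points $(x,s)$, where $x\sim P$ and $s$ is an independent uniform time stamp in $[0,N]$. The sampled program is
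$$\min\{c(\theta):\theta\in\Theta,\ \theta\text{ fails in at most }k\text{ scenarios of }\Pi\}.\tag{2}$$
We break ties by minimizing $(c(\theta),\theta_1,\dots,\theta_d)$ lexicographically. Let $\hat\theta_{N,k}$ be the solution, or the symbol "infeasible" if there is none. The Poisson sample size is a convenience; see Remark 1.

### 3.1. Challenges in Using Black-Box Samplers

For each $\theta\in\Theta$ we are given a sampler $Q_\theta$ and a likelihood ratio $\ell_\theta$ such that $dP=\ell_\theta\,dQ_\theta$ on $A_\theta$. Our cost measure is the number of draws from these samplers. We use either of two efficiency conditions, with $\kappa\ge1$.

**Assumption 1.** For each $\theta$ we know a number $w(\theta)\le\kappa\max\{V(\theta),1/N\}$ such that $\ell_\theta\le w(\theta)$ on $A_\theta$.

**Assumption 2.** For each $\theta$, $\ \mathbb E_{Q_\theta}[\ell_\theta^2\mathbf 1_{A_\theta}]\le\kappa\max\{V(\theta),1/N\}^2$.

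Assumption 1 is the usual route to proving that an exponential tilt is efficient, and it implies Assumption 2. In Assumption 2, bounded relative error gives $\kappa=O(1)$. Logarithmic efficiency, meaning a second moment of at most $C_\eta V(\theta)^{2-\eta}$ for every $\eta>0$ and all $\theta$, gives $\kappa=N^{o(1)}$.

There are three obstacles to using these samplers in (1).

First, no single sampler serves all decisions. Let $X$ be uniform on the unit circle and $K_x=\{\theta:\langle x,\theta\rangle\le1\}$. About $1/p$ decisions then have disjoint failure events of probability $p$. Any one sampler hits one of these events about as rarely as $P$ does.

Second, scenarios drawn at successive solutions are dependent and have different laws, so the theory of (2) does not apply to them.

Third, $V$ is not convex, so local improvement does not lead to the optimum.

### 3.2. Main Result

Throughout, $C$ denotes a universal constant that may change from line to line. Put
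$$J=\lceil\log_2N\rceil,\qquad H=\binom{k+d+1}{d+1}\binom{J+d+2}{d+1}.$$

**Theorem 1 (Exact simulation of the sampled program).**

(i) *Under Assumption 1, Algorithm 4 outputs a random variable with exactly the law of $\hat\theta_{N,k}$. Its expected number of draws is at most $C\kappa H(k+d\log N)$.*

(ii) *Under Assumption 2, for any $\delta\in(0,1)$, its truncated version has an output within total variation distance $\delta$ of $\hat\theta_{N,k}$. Its expected number of draws is at most $C\kappa H^2(k+d\log N)^3/\delta$.*

**Corollary 1 (Efficient estimation implies efficient global optimization).** *Let $\varepsilon,\delta,p\in(0,1/2]$, and suppose that some $\theta\in\Theta$ has $V(\theta)\le(1-\varepsilon)p$. Take*
$$k=\big\lceil C\varepsilon^{-2}\big(d\log(1/\varepsilon)+\log(1/\delta)\big)\big\rceil,\qquad N=k/p .$$
*Under either assumption we obtain a decision $\hat\theta$ such that, with probability at least $1-\delta$,*
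$$V(\hat\theta)\le(1+\varepsilon)p\qquad\text{and}\qquad c(\hat\theta)\le c^*\big((1-\varepsilon)p\big).$$
*For fixed $d,\varepsilon,\delta$, the expected number of draws is $O(\kappa\log^{d+2}(1/p))$ under Assumption 1 and $O(\kappa\log^{2d+5}(1/p))$ under Assumption 2. For logarithmically efficient samplers it is $p^{-o(1)}$.*

The constants do not depend on $P$, $\Theta$, $c$ or the sets $K_x$. Theorem 1 allows atoms, degenerate optima and infeasible samples.

Some structure such as convexity of $K_x$ is necessary. Consider $1/(2p)$ unrelated decisions with disjoint failure events of probability $2p$, except for one unknown decision that never fails. Finding it takes order $1/p$ calls even with perfect samplers.

## 4. Adaptive Importance Sampling of a Virtual Sample

A *query* $(\theta,t)$, with $0<t\le N$, asks for all points of $\Pi$ in $A_\theta\times[0,t]$. Its *mass* is $tV(\theta)$. A *procedure* makes finitely many queries, choosing each from the earlier answers and its own randomness, and then gives an output. We show that any procedure can be run without generating $\Pi$.

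### 4.1. Main Procedure

We keep a store of the points revealed so far and a list of past queries. Both are initially empty.

**Algorithm 1 (Answering the query $(\theta,t)$).**

1. Set $w=w(\theta)$ in the *exact version*. Set $w=n/t$ in the *truncated version*, which has a parameter $n>0$.
2. Generate a Poisson($wt$) number of draws $x\sim Q_\theta$. Give each an independent uniform time $s\in[0,t]$.
3. Retain each point with probability $\mathbf 1\{x\in A_\theta\}\min\{1,\ell_\theta(x)/w\}$.
4. Delete a retained point if $x\in A_{\theta'}$ and $s\le t'$ for some past query $(\theta',t')$.
5. Store the remaining points and record the query. Report all stored points in $A_\theta\times[0,t]$.

Step 4 removes the bias caused by adaptation. An earlier answer tells us where the sample has points and also where it has none. Later answers must respect both facts.

### 4.2. Theoretical Results

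**Theorem 2 (Validity and cost of the virtual sample).** *Let $(\theta_i,t_i)$ be the queries of a procedure run on $\Pi$, and let $m_i=\max\{1,t_iV(\theta_i)\}$.*

(i) *Under Assumption 1, answering by the exact version of Algorithm 1 leaves the joint law of the queries, answers and output unchanged. The expected number of draws is at most $\kappa\,\mathbb E\sum_im_i$.*

(ii) *Under Assumption 2, the truncated version changes this law by at most $\frac{\kappa}{4n}\mathbb E\sum_im_i^2$ in total variation. It uses $n$ draws per query on average.*

It remains to keep the masses small without knowing $V$. From now on, $t_j=2^{j-J}N$ for $j=0,\dots,J$ denotes a fixed grid of times. Note that $t_0\le1$. For a set $R$ of at most $k$ revealed points, define the following routine.

**Search$(\theta,R)$.** Query $(\theta,t_0),(\theta,t_1),\dots,(\theta,t_J)$ until an answer contains points outside $R$. Return those points and the *level* $j$ at which they appeared. If there are none, return the empty set.

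A search is expensive only if $\theta$ has far fewer failures than expected. This can happen because $\theta$ is fitted to the sample. The next lemma limits the effect when $\theta$ is determined by few points.

**Lemma 1.** *Suppose a fixed rule assigns at most $M$ decisions to each tuple of at most $b$ points. Let $\Lambda=\log M+b\log(N+1)+k\log2$. There is a random variable $W$ with $(\mathbb EW^2)^{1/2}\le2\Lambda+3$ and the following property. For every $\theta$ assigned to a tuple of distinct points of $\Pi$, and every $R$ with $|R|\le k$, the queries of Search$(\theta,R)$ satisfy*
$$\sum_im_i\le J+1+4W.$$

## 5. Quantile Estimation

Suppose $h(X)$ has a continuous distribution. Write $A_u=\{h>u\}$ and $V(u)=P(A_u)$ for $u\in[-\infty,\infty)$. For $k\ge1$, let $\hat q$ be the $k$th largest value of $h$ in $\Pi$, or $-\infty$ if $\Pi$ has fewer than $k$ points. Monotonicity allows a faster method than the general one.

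**Algorithm 2 (Exact empirical quantile).**

1. Start an independent virtual sample on the time interval $[0,N/(2k)]$, called the pilot. Set $u=-\infty$. For $j=0,\dots,J$, query $(u,t_j/(2k))$ on the pilot and raise $u$ to the largest value reported, if any.
2. Query $(u,N)$ on $\Pi$.
3. If at least $k$ points are reported or $u=-\infty$, read off $\hat q$. Otherwise return to Step 1.

**Theorem 3 (Exact empirical quantile with adaptive IS).** *Under Assumption 1, Algorithm 2 generates $\hat q$ exactly, using at most $\kappa(4k+6J+8)$ draws on average. In particular, $NV(\hat q)$ has the law of $\min\{\Gamma_k,N\}$, where $\Gamma_k\sim\mathrm{Gamma}(k,1)$.*

For example, with $p=10^{-12}$ and $k=1000$, an average of at most $4308\kappa$ draws replaces $10^{15}$ crude ones. The algorithm produces all of the $k$ largest values. It therefore also gives the empirical conditional value-at-risk and distribution-free confidence intervals for the quantile. No density is needed.

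With $k$ of order $\varepsilon^{-2}$ and $N=k/p$, we attain $|V(\hat q)-p|\le\varepsilon p$ with any fixed confidence at cost $O(\kappa(\varepsilon^{-2}+\log(1/p)))$. The first term is the cost of estimating the tail probability at a known level. The second is the price of not knowing the root.

Both terms are necessary. In our lower bounds, a method learns about $P$ only through *calls*. A call names a decision and receives $w$ together with one draw and its likelihood ratio.

**Proposition 1.** *Let $\kappa\ge2$, $\varepsilon\le1/5$ and $p\le1/16$. Suppose a method makes at most $n$ calls and returns $q$ with $|V(q)-p|\le\varepsilon p$ with probability at least $2/3$, for every continuous law and all samplers satisfying Assumption 1. Then $n\ge\kappa(\varepsilon^{-2}+\log(1/p))/C$.*

## 6. Multidimensional Setting

For a finite set $S$ of points, let $\mathrm{sol}(S)$ be the lexicographic minimizer of $(c(\theta),\theta)$ over $\Theta\cap\bigcap_{(x,s)\in S}K_x$. Let $\mathrm{val}(S)$ be the minimal vector, or $+\infty$ if the intersection is empty. Values are compared lexicographically. The proof of Theorem 1 uses convexity only through the following standard consequence of Helly's theorem.

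**Lemma 2.** *Every $S$ has a subset $B$, called a basis, with $\mathrm{val}(B)=\mathrm{val}(S)$ and $|B|\le d+1$. If $\mathrm{val}(S)<\infty$, one can take $|B|\le d$.*

### 6.1. Scenario Programs

We first solve the program that enforces every scenario outside a given set $R$.

**Algorithm 3 (Myopic scenario generation).** Start with $G=\emptyset$ and repeat:

1. If $\mathrm{val}(G)=\infty$, stop. Otherwise let $\theta=\mathrm{sol}(G)$.
2. Let $U$ be the result of Search$(\theta,R)$. If $U=\emptyset$, stop. Otherwise add $U$ to $G$.

On stopping, output a basis of $G$.

The levels of successive searches need not increase, since a new solution may fail in early scenarios that were harmless before. The next proposition limits such setbacks.

**Proposition 2.** *On every finite sample, Algorithm 3 returns a basis of $\Pi\setminus R$ after at most $\binom{J+d+2}{d+1}$ searches.*

### 6.2. Programs with Violated Scenarios

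Program (2) minimizes $\mathrm{val}(\Pi\setminus R)$ over all sets $R$ of at most $k$ points. Only a few of these sets need to be tried.

**Algorithm 4 (Exact SAA).** For $i=1,2,\dots$:

1. Choose $R_i\subset B_1\cup\dots\cup B_{i-1}$ with $|R_i|\le k$ that meets each of $B_1,\dots,B_{i-1}$. Thus $R_1=\emptyset$. If there is no such set, stop.
2. Run Algorithm 3 with $R=R_i$, and let $B_i$ be its output.

Output $\mathrm{sol}(B_i)$ for a basis of smallest value, or "infeasible" if all values are infinite. All queries go to one virtual sample, maintained by Algorithm 1.

**Proposition 3.** *On every finite sample, Algorithm 4 solves (2) after at most $\binom{k+d+1}{d+1}$ runs of Algorithm 3.*

Theorem 1 follows from these two propositions, Lemma 1 and Theorem 2. For Corollary 1 we also need a feasibility bound. The following is a version of the bound of Campi and Garatti (2011) that allows degeneracy.

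**Lemma 3.** *For $r\in(0,1)$ and $p'>0$,*
$$\mathbb P\big(\text{(2) is feasible and }V(\hat\theta_{N,k})>p'\big)\le r^{-d}(1-r)^{-k}\,\mathbb P\big(\mathrm{Poisson}((1-r)Np')\le k\big).$$

**Remark 1.** For integer $N$, the law of $\hat\theta_{N,k}$ is within total variation distance $(d+1)\binom{k+d+1}{d+1}/\sqrt N$ of the law obtained with exactly $N$ scenarios. For fixed $d$ and $k$ this vanishes in the rare-event limit.

### 6.3. Dependence on the Dimension

The cost in Corollary 1 contains a factor $\varepsilon^{-O(d)}$. No black-box method avoids a factor of this form.

**Theorem 4 (Lower bound for global optimization).** *Let $d\ge2$ and $\varepsilon\le1/200$, and let $p$ be small enough in terms of $d$ and $\varepsilon$. Suppose a method makes at most $n$ calls and, whenever $\min V\le(1-\varepsilon)p$, returns $\theta$ with $V(\theta)\le(1+\varepsilon)p$ with probability at least $2/3$. Then*
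$$n+1\ge\tfrac23(169\varepsilon)^{-(d-1)/2}.$$
*This holds even if the constraints are linear, the samplers have zero variance, $w=V$, and calls may also draw from $P$.*

The scenario approach, $k=0$, is a convex program. For it, polynomial dependence on $d$ is possible. A *separation call* at $\theta\in\Theta$ returns a scenario of $\Pi$ in which $\theta$ fails, or reports that there is none.

**Theorem 5 (Cutting-plane methods on the virtual sample).** *Under Assumption 1, any deterministic method that makes at most $T$ separation calls can be run exactly on the virtual sample, using at most $C\kappa T^2\log(NT)$ draws on average.*

For example, take the center-of-gravity method (Nemirovski and Yudin 1983) with $T=O(d\log(1/\eta)+\log(1/\rho))$, and let $\Theta$ have positive volume. Whenever the sampled feasible set fills a fraction at least $\rho$ of that volume, the method returns a decision that is safe in every scenario of $\Pi$. Its cost is within $\eta(\max c-\min c)$ of the sampled optimum.

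## 7. Examples

### 7.1. Gaussian Models

For the normal quantile example of He et al. (2024), take $Q_u=\mathcal N(u,1)$ for $u\ge0$ and $Q_u=P$ for $u<0$. For $u\ge0$, the likelihood ratio on $\{x>u\}$ is at most $w(u)=e^{-u^2/2}\le C(1+u)V(u)$. Also $w(u)\le1/N$ once $u\ge\sqrt{2\log N}$. Hence Assumption 1 holds with $\kappa=O(\sqrt{\log N})$.

Next consider $m$ joint linear constraints
$$K_x=\{\theta:a_j(x)^\top\theta\le b_j(x),\ j=1,\dots,m\},\tag{3}$$
with $a_j$ and $b_j$ affine in a Gaussian vector $x$. Each constraint fails on a half-space of known probability $\pi_j$. Choose $j$ with probability proportional to $\pi_j$ and sample conditionally on that half-space (Karp et al. 1989, Owen et al. 2019). The likelihood ratio is at most $\sum_j\pi_j\le mV(\theta)$. Hence Assumption 1 holds with $\kappa=m$, at every rarity.

### 7.2. Linear Programs with Independent Data

In the next result the samplers are constructed rather than assumed, and all computation is counted.

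**Theorem 6 (The scenario approach in polynomial time).** *Let $\Theta$ be a rational polytope and $c$ a rational linear cost. Let the constraints be (3), with $a_j,b_j$ rational and affine in $x$. Suppose $X$ has independent coordinates, each specified by a finite list of rational values and probabilities. For integer $N$, one can sample $\hat\theta_{N,0}$ exactly, in expected time polynomial in the input length and $\log N$.*

Take $N=\lceil2(d\log2+\log(1/\delta))/p\rceil$. By Lemma 3 with $r=1/2$, the probability of returning a decision with $V>p$ is at most $\delta$. Any fixed decision with $V\le\delta/N$ is feasible for the sample with probability at least $1-\delta$. These are the usual guarantees of the scenario approach, now obtained in time polynomial in $d$ and $\log(1/p)$.

## 8. Conclusion

Samplers tuned to individual decisions can be combined to explore a single crude sample far too large to generate. When scenarios impose convex constraints, polylogarithmically many draws determine the exact solution of the sampled program. This converts efficient estimation into efficient quantile estimation and global chance-constrained optimization.

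Our bounds are tight for quantiles. In higher dimensions the cost in $\varepsilon$ is $\varepsilon^{-\Theta(d)}$, but we have not determined the exact exponent or the best power of $\log N$. We have also not tested the procedures numerically.

# Appendices

## A. Proofs for the Virtual Sample

### A.1. Proof of Theorem 2

Condition on the procedure's own randomness. The sample $\Pi$ is a Poisson process with intensity $\nu(dx,ds)=P(dx)\,ds$. Let $D_i=A_{\theta_i}\times[0,t_i]$ be the region of the $i$th query, and let $E_i=D_1\cup\dots\cup D_i$.

We claim that, given the first $i$ answers, $\Pi$ outside $E_i$ is Poisson with intensity $\nu$. This holds for $i=0$. Suppose it holds for $i$. Given the first $i$ answers, $D_{i+1}$ is fixed, and the restrictions of $\Pi$ to $D_{i+1}\setminus E_i$ and to the complement of $E_{i+1}$ are independent. The next answer is determined by the earlier answers and the first restriction. This proves the claim for $i+1$.

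Thus each answer consists of the previously reported points in $D_{i+1}$, together with a Poisson process of intensity $\nu$ on $D_{i+1}\setminus E_i$.

In Algorithm 1, Steps 2 and 3 produce a Poisson process on $D_{i+1}$ with intensity
$$w\min\{1,\ell_\theta(x)/w\}\,Q_\theta(dx)\,ds=\min\{1,w/\ell_\theta(x)\}\,\nu(dx,ds).$$
Step 4 restricts it to $D_{i+1}\setminus E_i$.

(i) In the exact version the factor $\min\{1,w/\ell_\theta\}$ equals one. Each answer therefore has the correct conditional law, and the joint laws agree. Given the past, the mean number of draws for query $i$ is $w(\theta_i)t_i\le\kappa m_i$, because $t_i\le N$. Summing over $i$ gives the cost bound.

(ii) Couple the truncated run with the true one. While their histories agree, the true new points are the truncated new points together with an independent Poisson process carrying the missing intensity. Since $1-1/z\le z/4$ for $z>0$, and $w=n/t_i$, the missing mass is at most
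$$t_i\int_{A_{\theta_i}}\Big(1-\frac w{\ell_{\theta_i}}\Big)_+dP\le\frac{t_i^2}{4n}\int_{A_{\theta_i}}\ell_{\theta_i}\,dP\le\frac{\kappa m_i^2}{4n}.$$
This bounds the conditional probability that the runs first differ at query $i$. Sum over $i$ and take expectations under the true law. $\square$

### A.2. Proof of Lemma 1

Let $W$ be the supremum of $tV(\theta)$ over all $t\le N$ and all assigned $\theta$ such that $A_\theta\times[0,t]$ contains at most $k$ points of $\Pi$.

If $W>y$, some tuple has an assigned $\theta$ with $V(\theta)>y/N$ for which $A_\theta\times[0,y/V(\theta)]$ contains at most $k$ points outside the tuple. We count such pairs by the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4). It computes an expected sum over $r$-tuples of distinct points by integrating the tuple against $\nu^r$ and replacing the other points with an independent copy of $\Pi$. Since $\nu$ has total mass $N$,
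$$\mathbb P(W>y)\le M\sum_{r=0}^bN^r\;\mathbb P(\mathrm{Poisson}(y)\le k)\le M(N+1)^b2^ke^{-y/2}=e^{\Lambda-y/2}.$$
The second inequality uses $\mathbb E\,2^{-\mathrm{Poisson}(y)}=e^{-y/2}$. So $W$ is stochastically dominated by $2\Lambda$ plus an exponential variable of mean 2. This gives the moment bound.

Suppose a search ends with the query at $t_j$. If $j=0$, its only mass is at most 1. If $j\ge1$, the previous query reported only points of $R$, so $t_{j-1}V(\theta)\le W$. The masses then sum to at most $4t_{j-1}V(\theta)\le4W$. Replacing each mass by its maximum with 1 adds at most $J+1$. $\square$

## B. Proofs for Quantile Estimation

### B.1. Proof of Theorem 3

The proof of Theorem 2 applies unchanged to several independent samples, each with its own store. So we may analyze Algorithm 2 on true samples, where it returns $\hat q$ by construction.

By continuity, the numbers $NV(h(x))$ over the points of $\Pi$ form a unit-rate Poisson process on $[0,N]$. Hence $Y=NV(\hat q)$ has the law of $\min\{\Gamma_k,N\}$. In the same way, the maximum $u$ of a sample over a time interval of length $t$ has $tV(u)$ distributed as $\min\{\Gamma_1,t\}$.

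In a pilot, the first query has mass at most 1. Each later query uses the maximum over the first half of its time interval, so its expected mass is at most 2. The final level of the pilot satisfies $NV(u)=\min\{2kE,N\}$, where $E$ is standard exponential, and $u=-\infty$ exactly when $2kE>N$. Therefore the sum of the $m_i$ over one attempt depends only on its pilot and has mean at most $3(J+1)+2k+1$.

Given $\Pi$, the attempts are independent. Almost surely, an attempt succeeds exactly when $2kE>Y$. The expected number of attempts is thus
$$\mathbb E\,e^{Y/(2k)}\le\big(1-\tfrac1{2k}\big)^{-k}\le2 .$$
Wald's identity, applied given $\Pi$, yields $\mathbb E\sum_i m_i\le4k+6J+8$. Now apply Theorem 2(i). $\square$

### B.2. Proof of Proposition 1

Take $h(x)=x$. In both constructions, $Q_u$ equals $P/w(u)$ on $(u,\infty)$ and puts its remaining mass on a dummy scenario outside all events.

*The term $\kappa/\varepsilon^2$.* Let $P_0$ be uniform on $[0,1]$. Let $P_1$ have density $1-4\varepsilon$ on $[0,\frac12]$ and $1+4\varepsilon$ on $(\frac12,1]$. The acceptable outputs for the two laws are disjoint, since $(1+\varepsilon)/(1+4\varepsilon)<1-\varepsilon$.

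Use $w(u)=\kappa P_0(X>u)$ for both laws. This defines valid samplers satisfying Assumption 1. The chi-square divergence between the two responses to any call is at most
$$16\varepsilon^2/\kappa+2(4\varepsilon/\kappa)^2\le32\varepsilon^2/\kappa.$$
The two transcripts must be at total variation distance at least $1/3$. The chain rule for relative entropy and Pinsker's inequality give $n\ge\kappa/(144\varepsilon^2)$.

*The term $\kappa\log(1/p)$.* Let $L=\lfloor\log_2(1/p)\rfloor-2$ and $0<\beta\le1/4$. Put $I_0=[0,1]$. For $j=1,\dots,L$, place an interval $I_j$ of length $\beta|I_{j-1}|$ uniformly at random inside the right half of $I_{j-1}$. Let $P$ spread mass $2^{-j}$ uniformly over the left half of $I_{j-1}$ for each $j$, and the remaining mass $2^{-L}\ge4p$ uniformly over $I_L$. Take $w=\kappa V$. Every acceptable output lies in $I_L$.

Generate each non-dummy draw by applying the inverse of $V$ to a uniform number in $(0,V(u))$. Whenever a draw is returned, disclose all intervals that contain it. Treat the output as one further query. Call a query a *hit* if it lies in the first undisclosed interval.

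Before the first hit, a call returns a non-dummy draw with probability at most $1/\kappa$. Such a draw discloses at most two new intervals on average. So the probability that all $L$ intervals are disclosed before a hit is at most $2n/(\kappa L)$.

To bound the probability of a hit, fix $I_0,\dots,I_{j-1}$ and all the randomness of the method and samplers. Until $I_j$ is disclosed or queried, the responses depend on $I_j,\dots,I_L$ only through the side of $I_j$ on which each query falls. The queries up to that time therefore range over at most $2^{n+1}$ fixed points. Each point lies in $I_j$ with probability at most $4\beta$. So a hit has probability at most $L2^{n+3}\beta$.

Success requires a hit or full disclosure. Hence $2/3\le2n/(\kappa L)+L2^{n+3}\beta$. Letting $\beta\to0$ gives $n\ge\kappa L/3$. $\square$

## C. Proofs for the Multidimensional Setting

### C.1. Proof of Lemma 2

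The set $\Theta'$ of decisions in $\Theta$ with $(c(\theta),\theta)$ lexicographically below $\mathrm{val}(S)$ is convex. It has no point in common with the intersection of the sets $K_x$ from $S$. By Helly's theorem, at most $d+1$ of these sets, counting $\Theta'$, already have empty intersection. The scenarios among them form a basis. If $\mathrm{val}(S)<\infty$, the sets $K_x$ have a common point, so $\Theta'$ must be among the chosen sets. $\square$

### C.2. Proof of Proposition 2

Always $G\subset\Pi\setminus R$. On stopping, either $G$ is infeasible or $\mathrm{sol}(G)$ is safe in every scenario of $\Pi\setminus R$. In both cases $\mathrm{val}(G)=\mathrm{val}(\Pi\setminus R)$.

Number the nonempty searches $i=1,2,\dots$. Let $G_i$ be the current set at search $i$, let $\theta_i=\mathrm{sol}(G_i)$, and let the search return $U_i$ at level $j_i$. Then $U_i$ consists of *all* points of $\Pi\setminus R$ with time at most $t_{j_i}$ in which $\theta_i$ fails. The sets $U_i$ are disjoint, since $\theta_i$ is safe in every scenario of $G_i$. The values $\mathrm{val}(G_i)$ increase strictly, since $\theta_i$ is the unique minimizer for $G_i$ and is infeasible for $G_{i+1}$.

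Call $i\le r$ *visible at $r$* if $j_i\ge j_l$ for all $l$ with $i\le l\le r$. We claim that at most $d+1$ indices are visible at $r$.

Let $B$ be a basis of $G_{r+1}$, and let $i$ be visible. Since $\mathrm{val}(B)>\mathrm{val}(G_i)$, the decision $\theta_i$ fails at some point of $B$. That point is not in $G_i$, so it belongs to $U_l$ for some $l$ with $i\le l\le r$. Its time is therefore at most $t_{j_l}\le t_{j_i}$, and so it belongs to $U_i$. Thus $B$ meets $U_i$ for every visible $i$. Disjointness and $|B|\le d+1$ prove the claim.

List the levels of the indices visible at $r$, in order of the indices. This gives a nonincreasing word of length between 1 and $d+1$ over the alphabet $\{0,\dots,J\}$. The word for $r+1$ is obtained by deleting the letters smaller than $j_{r+1}$, which form a suffix, and appending $j_{r+1}$. It is strictly later in dictionary order, so no word occurs twice.

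There are $\binom{J+d+2}{d+1}-1$ such words. At most one further search is empty. $\square$

### C.3. Proofs of Proposition 3 and Remark 1

We use the skew set-pair inequality (Frankl 1982). It states that if $|B_i|\le a$, $|R_i|\le b$ and $B_i\cap R_i=\emptyset$ for $i=1,\dots,I$, and $B_i\cap R_l\ne\emptyset$ whenever $i<l$, then $I\le\binom{a+b}a$.

The sets in Algorithm 4 satisfy these conditions with $a=d+1$ and $b=k$. This bounds the number of runs.

On stopping, every set $R$ of at most $k$ points misses some $B_i$. Hence $\mathrm{val}(\Pi\setminus R)\ge\min_i\mathrm{val}(B_i)$. Since $\mathrm{val}(B_i)=\mathrm{val}(\Pi\setminus R_i)$, this minimum is the value of (2). This proves Proposition 3.

The same argument shows that every subsample containing $\bigcup_iB_i$ has the same solution as the full sample. This union has at most $s=(d+1)\binom{k+d+1}{d+1}$ points.

For Remark 1, take the first $N$ and the first $N'\sim\mathrm{Poisson}(N)$ terms of one i.i.d. sequence. By exchangeability, the smaller sample is a uniformly random subset of the larger. Given $N'$, it omits a point of the union for the larger sample with probability at most $s|N'-N|/N$. The expectation of this bound is at most $s/\sqrt N$. $\square$

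### C.4. Proof of Theorem 1

By Propositions 2 and 3, Algorithm 4 run on $\Pi$ returns $\hat\theta_{N,k}$ after at most $H$ searches. By Lemma 2, every decision searched equals $\mathrm{sol}(B)$ for a set $B$ of at most $d$ sample points. Apply Lemma 1 with $b=d$ and $M=1$. It gives
$$\mathbb E\sum_im_i\le H\,\mathbb E(J+1+4W)\le CH(k+d\log N),$$
$$\mathbb E\sum_im_i^2\le H\,\mathbb E(J+1+4W)^2\le CH(k+d\log N)^2 .$$
Part (i) follows from Theorem 2(i).

For part (ii), choose $n=C\kappa H(k+d\log N)^2/\delta$. Theorem 2(ii) then bounds the distance by $\delta$. In the truncated version, new points are still added only outside the regions already queried. So at every stage the answers so far are the correct answers for one finite sample, namely the current store. The bound of $H(J+1)$ queries therefore still holds, and the expected number of draws is at most $nH(J+1)$. $\square$

### C.5. Proofs of Lemma 3 and Corollary 1

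We use the thinning argument of Clarkson and Shor (1989). Form $\Pi'$ by keeping each point of $\Pi$ independently with probability $r$.

Suppose (2) is feasible with solution $\hat\theta$, and let $R$ be the set of points in which $\hat\theta$ fails. Then $\hat\theta=\mathrm{sol}(\Pi\setminus R)$, and $\Pi\setminus R$ has a basis $B$ with $|B|\le d$. Given $\Pi$, the set $\Pi'$ contains $B$ and misses $R$ with probability at least $r^d(1-r)^k$. In that case $\mathrm{sol}(\Pi')=\hat\theta$. Hence
$$r^d(1-r)^k\,\mathbb P(V(\hat\theta)>p')\le\mathbb P\big(V(\mathrm{sol}(\Pi'))>p',\ \mathrm{sol}(\Pi')\text{ fails at most }k\text{ times in }\Pi\setminus\Pi'\big),$$
where both events include the existence of the solution. The process $\Pi\setminus\Pi'$ is independent of $\Pi'$ and has intensity $(1-r)\nu$. So the right side is at most $\mathbb P(\mathrm{Poisson}((1-r)Np')\le k)$. This proves Lemma 3.

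For Corollary 1, take $p'=(1+\varepsilon)p$ and $r=d/k$. When $C$ is large, $r\le\varepsilon/4$. Then $(1-r)Np'\ge(1+\varepsilon/2)k$ and $(1-r)^{-k}\le e^{2d}$. Lemma 3 and the Poisson Chernoff bound give
$$\mathbb P\big(V(\hat\theta_{N,k})>(1+\varepsilon)p\big)\le(e^2k/d)^de^{-k\varepsilon^2/12}\le\delta/3$$
for $C$ large enough.

The function $V$ is lower semicontinuous by Fatou's lemma, so $c^*((1-\varepsilon)p)$ is attained. The number of failures of a minimizer is Poisson with mean at most $(1-\varepsilon)k$. It exceeds $k$ with probability at most $e^{-k\varepsilon^2/2}\le\delta/3$. Otherwise the minimizer is feasible for (2), and $c(\hat\theta_{N,k})\le c^*((1-\varepsilon)p)$.

Finally apply Theorem 1, with error $\delta/3$ in part (ii). For fixed $d,\varepsilon,\delta$ we have $H=O(\log^{d+1}(1/p))$, which gives the stated costs. $\square$

### C.6. Proof of Theorem 4

Let $\Theta$ be the unit ball, let $c=0$, and identify each scenario with its safe set. Under a base law $P_0$, the safe set is one of the following.

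- With probability $a=\frac43(1-\varepsilon)p$, it is $\{\theta:\langle g,\theta\rangle\ge|z|\}$, where $(g,z)$ is standard normal in $\mathbb R^{d+1}$.
- With probability $\frac12$, it is $K_u=\{\theta:\langle u,\theta\rangle\le1-20\varepsilon\}$, where $u$ is uniform on the unit sphere.
- Otherwise, it is $\mathbb R^d$.

For a unit vector $v$, define $P_v$ by replacing with $\mathbb R^d$ every $K_u$ that excludes $v$. In each model, let $Q_\theta$ be the conditional law given $A_\theta$, and let $w=V$.

Scenarios of the first kind contribute $a(1-\arctan(\|\theta\|)/\pi)$ to the failure probability. So $V(v)=3a/4=(1-\varepsilon)p$ under $P_v$. Since $\arctan'\ge1/2$ on $[0,1]$, their contribution is at least
$$(1-\varepsilon)p\Big(1+\frac{2(1-\|\theta\|)}{3\pi}\Big).$$
Hence every acceptable output has $\|\theta\|\ge1-10\varepsilon$.

Put $\rho=13\sqrt\varepsilon<1$. A point of the unit ball outside $K_u$ is within distance $\sqrt{40\varepsilon}$ of $u$. So if $\|\theta-v\|>\rho$, no $K_u$ excludes both $\theta$ and $v$. In that case $V(\theta)$ and $Q_\theta$ are the same under $P_v$ and $P_0$.

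Under $P_0$, every $\theta$ with $\|\theta\|\ge1-10\varepsilon$ violates $K_u$ with probability at least some $\beta(d,\varepsilon)>0$. Take $p<\beta/2$. Then every acceptable output under $P_v$ is within distance $\rho$ of $v$.

Choose $v$ uniformly on the sphere, and couple the runs under $P_0$ and $P_v$. They agree unless a queried decision, or a vector $u$ in a crude draw, lies within distance $\rho$ of $v$. So success requires that one of at most $n+1$ points of the run under $P_0$, counting its output, lie within distance $\rho$ of $v$. These points are independent of $v$.

A ball of radius $\rho$ covers at most a fraction $\rho^{d-1}$ of the sphere, by monotonicity of surface area for convex bodies. Therefore $2/3\le(n+1)\rho^{d-1}$. $\square$

### C.7. Proof of Theorem 5

Implement each separation call by Search$(\theta,\emptyset)$, returning one of the points found. Each decision queried is determined by the earlier answers. Those answers are specified by a tuple of at most $T$ distinct sample points and a pattern that records which point, if any, each call returned. There are at most $(T+1)^T$ patterns.

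Apply Lemma 1 with $b=T$, $M=(T+1)^T$ and $k=0$. It gives
$$\mathbb E\sum_i m_i\le T\,\mathbb E(J+1+4W)\le CT^2\log(NT).$$
Theorem 2(i) completes the proof. $\square$

## D. Proof of Theorem 6

*A sampler for one constraint.* We use rounded dynamic programming, in the manner of Gopalan et al. (2011). Let $X$ have $r$ coordinates, and fix a rational $\theta$. A given constraint fails exactly when $\sum_i\lambda_iX_i>y_0$, for some rationals $\lambda_i$ and $y_0$.

Set $g_r(y)=\mathbf 1\{y<0\}$. For $i=r,\dots,1$, let $g_{i-1}(y)$ be $\mathbb E\,g_i(y-\lambda_iX_i)$ rounded up to an integer power of $1+1/r$, with zero left unchanged. By induction,
$$\mathbb P\Big(\sum_{l>i}\lambda_lX_l>y\Big)\le g_i(y)\le(1+1/r)^{r-i}\,\mathbb P\Big(\sum_{l>i}\lambda_lX_l>y\Big).$$

Each $g_i$ is a nonincreasing step function. Its positive values lie between $\pi_0$ and $e$, where $\pi_0$ is the product over the coordinates of their smallest positive probabilities. So it has $O(r\log(e/\pi_0))$ steps. Its breakpoints are sums of at most $r$ possible values of the terms $\lambda_lX_l$. All the $g_i$ can therefore be computed exactly in polynomial time.

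For $i=1,\dots,r$, choose $x_i$ with probability
$$\mathbb P(X_i=x_i)\,\frac{g_i(y_{i-1}-\lambda_ix_i)}{g_{i-1}(y_{i-1})},$$
and put $y_i=y_{i-1}-\lambda_ix_i$. These probabilities sum to at most one. With the remaining probability, return a dummy scenario. The product telescopes, so each $x$ that violates the constraint is returned with probability $P(x)/g_0(y_0)$, and no other $x$ is returned.

*A sampler for $A_\theta$.* Let $w_j$ be the number $g_0(y_0)$ for constraint $j$, and let $w=\sum_jw_j$. If $w=0$, no draws are needed. Otherwise choose $j$ with probability $w_j/w$ and run its sampler. Replace the result by the dummy unless $j$ is the first constraint it violates.

Each $x\in A_\theta$ is then returned with probability $P(x)/w$. Moreover $w\le emV(\theta)$. So Assumption 1 holds with $\kappa=em$.

*The optimization.* The sampled feasible set is a polytope whose inequalities have encoding length polynomial in the input, whatever their number. A linear function can be minimized exactly over such a polytope, or emptiness detected, in polynomial time with polynomially many separation calls (Grötschel et al. 1988, Theorem 6.4.9). The lexicographic minimizer is obtained by the standard perturbation $c(\theta)+\sum_i\beta^i\theta_i$, with $\beta$ a sufficiently small rational of polynomial length.

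To answer a separation call, first check the inequalities of $\Theta$ and then search the virtual sample. By Theorem 5, the output has exactly the law of $\hat\theta_{N,0}$, and the expected number of draws is polynomial.

*Bit complexity.* All queries use the times $t_0,\dots,t_J$. For each time stamp we therefore need only the grid interval that contains it, and this has a rational distribution.

Choices with rational probabilities can be made exactly from fair bits in expected polynomial time. A Poisson variable with rational mean $\mu>0$ is a sum of $\lceil\mu\rceil$ Poisson variables with mean at most one. Each of these can be generated exactly by inversion, refining the precision as needed, in expected polynomial time.

Finally, each stored or proposed point is compared with only polynomially many queries. The expected total running time is thus polynomial in the input length and $\log N$. $\square$
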